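# Near-Pareto-Optimal Streaming Classification Can Require Delay Almost Linear in the Number of Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study delay in the online Dawid-Skene model of Basu et al. (2019). There are $K$ classes and $M$ classifiers, each of which labels one sample per round and never changes its answer. The known Pareto-optimal scheduler has a backlog bound exponential in $M$. We ask how small the delay can be when a sample may visit many classifiers in the same round.

We construct ensembles, with exponentially many classifiers, on which every policy with constant accuracy and a constant fraction of the Pareto-optimal rate has delay $\Omega(K/\log K)$. Conversely, suppose the parameters are known, the arrival rate is at least one, and arrivals have bounded peak-to-mean ratio. Then every ensemble can run at a $1-\epsilon$ fraction of the optimal rate with delay $K\cdot\mathrm{poly}(\log K,1/\epsilon)$, provided the accuracy threshold is lowered by $\epsilon$ and an extra $\epsilon$ fraction of samples may miss it. In this setting the worst-case delay is therefore $K$ up to logarithmic factors.

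## 1. Introduction

A streaming classification system is judged by its throughput, its accuracy and the time a sample waits. Basu et al. (2019) characterized the trade-off between the first two for a fixed ensemble, and gave a max-weight scheduler that attains it. Their backlog bound (Theorem 4.1) grows at least like the inverse probability of the rarest terminal label tuple. That probability is at most $K^{-M}$.

Some dependence on $M$ is forced by their use of matchings. If a sample needs many weak labels and gets one per round, it must wait. Their exploration step, however, sends one sample to several classifiers at once, and such *parallel dispatch* is natural for both crowds and neural networks. What delay remains when it is always allowed?

The obstacle is that efficient routes depend on earlier labels. Since a class carries only $\log K$ nats, one might expect about $\log K$ feedback steps to suffice. This is true for noiseless classifiers. With noise, we show that the worst case is exponentially larger, yet still does not grow with the ensemble.

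### 1.1. Our Contribution

1. We construct ensembles on which constant accuracy at a $1/g$ fraction of the optimal rate requires delay $K/(g^{O(g)}\log K)$ (Theorem 3.1). This is $K^{1-o(1)}$ whenever $g=o(\log K/\log\log K)$. It holds with parallel dispatch, known parameters and unlimited computation.

2. We show that any adaptive route through a known ensemble can be approximately simulated with $K\cdot\mathrm{poly}(\log K,1/\delta)$ dispatches (Lemma 5.2). The load on *each* classifier grows by a factor $1+O(\delta)$, and no label is resampled.

3. For known parameters, we obtain a scheduler that matches the lower bound up to logarithms under slightly relaxed accuracy (Theorem 3.2, Corollary 3.3). A variant allows no extra misses at the lowered threshold. Its backlog is logarithmic in $M$ and polynomial in the peak arrival rate.

Proofs are in the appendices.

## 2. System Model

### 2.1. Notation

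We write $[N]=\{0,\dots,N-1\}$. For vectors, $|\cdot|$ is the Euclidean norm. Positive and negative parts are $x^+$ and $x^-$. Symbols introduced in Section 4 are independent of those in Section 5.

### 2.2. Online Dawid-Skene Model

Samples are independent. A sample has class $k\in[K]$ with probability $p_k>0$. Given $k$, its $M$ labels are independent, and classifier $i$ reports $y\in[K]$ with probability $C_i(k,y)>0$. Each label is drawn once and then fixed.

The posterior of class $k$ is proportional to $p_k\prod_iC_i(k,y_i)$, over the labels collected (Basu et al., Lemma 3.4). The *accuracy* of a sample is the posterior probability of its final label. Our policies always choose the most probable class.

### 2.3. System Dynamics

The system starts empty. Arrivals per round are i.i.d., have mean $\lambda$, and are at most $\lambda_{\max}$. Each classifier labels at most one sample per round, and several may label the same sample. Policies are causal and may be randomized.

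With $S^\tau$ the set of samples in memory in round $\tau$, the *backlog* is
$$Q_{sum}=\limsup_{T\to\infty}\frac1T\sum_{\tau\le T}\mathbb E|S^\tau|.$$
The *delay* is $Q_{sum}/\lambda$. The *average accuracy* is the upper limit of the expected number of correct departures by round $T$, divided by $\lambda T$.

## 3. Delay in the Pareto Region

### 3.1. Preliminaries and Definitions

**Plans:** A *plan* $\pi$ is a distribution over decision trees that query no classifier twice. Its *load* $u_i$ is the probability that it queries classifier $i$. A *$\theta$-plan* stops only when the accuracy is at least $\theta$ or all labels are known. Its *shortfall* $f$ is the probability that it stops below $\theta$, so $f\le\min_iu_i$.

**Optimal Rate:** Let $\lambda^*(\theta)$ be the maximum of $1/\max_iu_i$ over $\theta$-plans. This is the largest feasible flow in Theorem 3.6 of Basu et al. Indeed, a plan defines a flow, and a flow defines the plan that leaves each label node in proportion to the outgoing flow.

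### 3.2. Characterization of the Worst-Case Delay

**Theorem 3.1.** *For every $\alpha\in(0,1/2)$ there is $C$ such that, for all $g\ge2$ and all even $K\ge g^{Cg}$, some model with $K$ equally likely classes has the following properties.*

*(i) Its confusion matrices are positive definite, with $C_i(k,l)\ge K^{-3}$ and $C_i(k,k)-C_i(k,l)\ge K^{-2}$ for $l\ne k$.*

*(ii) $2^{K/g^{Cg}}\le\lambda^*(1-\alpha)<\infty$.*

*(iii) At any rate $\lambda\ge\lambda^*(1-\alpha)/g$, every policy with average accuracy at least $\alpha$ satisfies*
$$\frac{Q_{sum}}{\lambda}\ge\frac{K}{g^{Cg}\log K}.$$

**Theorem 3.2.** *There is an absolute constant $C$ with the following property. Let $\epsilon\in(0,1/2)$ and $\lambda\ge1$. Let the model and arrival parameters be known, and let a $\theta$-plan with shortfall $f$ satisfy $\lambda u_i\le1-\epsilon$ for all $i$.*

*(a) Some policy releases every sample within $(K+\lambda_{\max}/\lambda)(\log(2K)/\epsilon)^C$ rounds. The expected fraction released with accuracy below $\theta-\epsilon$ is at most $f+\epsilon$.*

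*(b) Some policy releases a sample only when it has accuracy at least $\theta-\epsilon$ or is completely labeled, and has*
$$Q_{sum}\le K\log(2M)\,(\lambda_{\max}\log(2K)/\epsilon)^C.$$

**Corollary 3.3.** *Fix $\theta\in(0,1)$, $\epsilon\in(0,\theta/2)$ and $c\in(0,1-\epsilon]$. Consider instances with $\lambda=c\lambda^*(\theta)\in[1,\infty)$ and $\lambda_{\max}\le2\lambda$. Require all but a fraction $\epsilon+1/\lambda$ of samples to reach accuracy $\theta-\epsilon$. For large even $K$, the least delay with known parameters, in the worst case over $K$-class instances, lies between $\Omega(K/\log K)$ and $K(\log K)^{O(1)}$.*

**Remarks on the Theorems:** The example satisfies Assumption 5.1 of Basu et al., and the lower bound covers their notion of threshold accuracy (Appendix A.3). It uses an exponentially large ensemble and arrival rate. The schedulers of Theorem 3.2 do not learn the parameters, and we make no claim about their running time. We do not know whether the extra factors in (b) are necessary.

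**Remarks on Noise:** If labels are functions of the class, a standard heavy-path argument needs few dispatches. Fix a tree of the plan, and repeatedly request all queries that it reaches with conditional probability at least $1-\epsilon$. Loads grow by at most $1/(1-\epsilon)$. Every dispatch but the last multiplies the probability of the current node by less than $1-\epsilon$. At most $K$ leaves are reachable, so the expected number of dispatches is at most $1+\epsilon^{-1}\log K$.

## 4. An Ensemble That Forces Delay

The ensemble consists of weak *probes* and narrow *specialists*. A chain of $n$ probes, each selected by the earlier answers, points to a specialist that knows the sample's class. Parallel probes can gather as much information, but it does not point to any specialist.

**Parameters:** Put
$$\alpha'=\frac\alpha{20},\quad G=\left\lceil\frac{64g}{\alpha}\right\rceil,\quad I=64\log G,\quad \eta=\frac{\alpha'^2}{2048G},\quad W=\lceil32^{4/\eta}\rceil,\quad\Lambda=\frac{e^{6GI}}{\alpha'}.$$
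Both $W$ and $\Lambda$ are $g^{O(g)}$, with constants depending on $\alpha$. Let $n=\lfloor K/g^{C'g}\rfloor$. Taking first $C'$ and then $C$ large ensures
$$n\ge\max(4I,\log_2W),\qquad K\ge2n(W+G)\Lambda^2/\alpha'^2.\tag{1}$$
Set $\beta=\sqrt{I/n}\le1/2$, $N=n2^n$ and $r=\lfloor\eta n/\log K\rfloor$.

**Tree and Addresses:** Give each internal node $u$ of a binary tree of depth $n$ a color in $[W]$. Its *coordinate* $e(u)\in[n]\times[W]$ is its depth together with its color. For a leaf $s\in\{\pm1\}^n$ and a vector $m\in\mathbb R^{[n]\times[W]}$, define
$$\langle s,m\rangle=\sum_{t\in[n]}s_t\,m_{e(s_{<t})},\qquad S_s=\{a\in\{\pm1\}^{[n]\times[W]}:\langle s,a\rangle\ge\beta n/2\}.$$
Class $k$ has an *address* $a^k\in\{\pm1\}^{[n]\times[W]}$. The classes form $K/2$ pairs with opposite addresses.

**Classifiers:** There is one type for each coordinate and one for each leaf.

- Probe $e$ has matrix $C^0(k,l)=(1+\beta a^k_ea^l_e)/K$. Its label $l$ is informative only through the sign $a^l_e$, whose mean is $\beta a^k_e$.
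- Specialist $s$ reports $k$ if $a^k\in S_s$. Otherwise it reports a uniformly random class with address outside $S_s$.

Each such matrix $C^0$ is symmetric and positive semidefinite, and its rows are maximized on the diagonal. We replace it by
$$(1-2K^{-2})C^0+K^{-2}\,\mathrm{Id}+K^{-3}\mathbf 1\mathbf 1^\top.$$
This perturbation gives Theorem 3.1(i). The ensemble contains several conditionally independent classifiers of each type.

**Lemma 4.1.** *For any colors and addresses, the multiplicities can be chosen so that there are at most $4nN$ probes and $4N$ specialists, and $\lambda^*(1-\alpha)\ge N/2$.*

**Lemma 4.2.** *The colors and addresses can be chosen so that the following holds for all multiplicities. Any strategy that consults at most $Gn$ probes and $G$ specialists about a sample, in at most $r$ rounds, finds its class with probability at most $\alpha/2$.*

## 5. Scheduling with Few Dispatches

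We run a plan $\pi$ ahead on invented labels, and then query all the classifiers it visited at once. The real labels differ from the invented ones, and a vector $Z\in\mathbb R^K$ records the difference in log-likelihood. Later inventions are biased so that $Z$ stays Gaussian and independent of the invented transcript. That transcript then has nearly the right law and nearly the real posterior.

Let $\delta$ be below a small absolute constant, let $C_0$ be a large one, and put
$$d=\lceil C_0\log(K/\delta)\rceil,\qquad\sigma=\frac\delta d,\qquad\gamma=\frac{\sigma}{100d},\qquad r=\left\lceil\frac{Kd}{\delta\gamma^4}\right\rceil.$$

### 5.1. Phases of a Plan

A *transcript* $h$ consists of the tree drawn by $\pi$ and the labels seen so far. It has probability $P_k(h)$ under class $k$, overall probability $P(h)$, and posterior $p(h)$. We cut transcripts into phases.

**Live Classes:** A class *dies*, permanently, at the first phase boundary where its posterior is below $\delta^2/K$. The start and end of a transcript count as boundaries. Let $A$ be the set of live classes at the start of the current phase. Phases are defined as long as $A\neq\emptyset$.

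**Sizes:** Let $H_i(k,k')=1-\sum_y\sqrt{C_i(k,y)C_i(k',y)}$. Choose $k_i\in A$ to minimize
$$s(i)=\sum_{k\in A}H_i(k,k_i),$$
and call this the *size* of query $i$. Its *reference law* is $\nu_i=C_i(k_i,\cdot)$. Define $X_i(y)\in\mathbb R^K$ to have entries $\log(C_i(k,y)/\nu_i(y))$ for $k\in A$, and zero elsewhere. A label is *loud* if $|X_i(y)|>\gamma$, and *quiet* otherwise. We write $\nu(h)$ for the probability of $h$ when all labels follow their reference laws.

**Phases:** If the first query has size above $\gamma^4$, it alone forms a *direct* phase. Otherwise the phase is *batched*, and ends as soon as one of the following occurs.

1. A label is loud.
2. The sum of the phase's vectors $X_i(y)$ has norm above $\gamma$.
3. The phase's total size exceeds $\gamma^4$.
4. The next query has size above $\gamma^4$.
5. The plan stops.

A batched phase thus has total size at most $2\gamma^4$.

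**Phase Tree:** The quiet continuations of a batched phase form a tree. Let $\mu(v)$ be the probability of reaching node $v$ when each label follows $\nu_i$ conditioned on being quiet. Let $x(v)$ be the sum of $X_i(y)/\sigma$ along the path to $v$. Form the same sum using fresh labels from these conditioned laws, for the same classifiers, and subtract $x(v)$. Call the resulting random vector $V_v$. Let $\varphi$ be the standard Gaussian density on $\mathbb R^K$.

**Lemma 5.1.** *There are real functions $\psi_v$, with $\psi_{root}=\varphi$, such that for every node $v$:*

*(a) $\mu(v)\psi_v=\sum_w\mu(w)\psi_w$, summed over the leaves $w$ below $v$;*

*(b) $\int\psi_v=1$ and $\int\psi_v^-\le2^{-d}$;*

*(c) $\|\mathbb E\,\psi_v(\cdot-V_v)-\varphi\|_1\le5\cdot2^{-d}$ and $\mathbb Ee^{d|V_v|}\le3$.*

### 5.2. Simulating a Plan

A congested classifier may *block* a request. The answer is then a *substitute*, drawn from $\nu_i$. The *record* consists of the algorithm's random choices and the answers it has read. Labels obtained but not read are set aside, and may be read if requested again.

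**Algorithm 1** Simulation with a Gaussian Offset

Start with a tree drawn from $\pi$, with $Z=Z^0\sim\varphi$ and $\Phi=0$. Abort if $\|Z\|_\infty>d$. Until $h$ is final, repeat the following *step*. Then output $h$.

1. In a direct phase, request the query and append its answer to $h$.
2. In a batched phase:
   - Choose a leaf $w$ with probability proportional to $\mu(w)\psi_w^+(Z)$, and request all classifiers on its path.
   - Read the answers in path order, stopping after the first loud one. Let $v$ be the node where this occurs, or $v=w$ if there is none.
   - Append to $h$ the *invented* labels on the path to $v$, followed by the loud answer if any.
   - Add to $Z$ the sum of $X_i(y)/\sigma$ over the quiet answers read, and subtract $x(v)$.
3. Add to $\Phi$ the vectors $X_i(y)$ of the substitutes read.
4. Apply these abort rules in order, writing $h'$ for the new transcript.
   - **(A1)** After a batched phase, abort with probability $(1-\nu(h'|h)\varphi(Z)/q(h',Z))^+$. Here $q$ is the joint density that the new pair $(h',Z)$ would have if the old $Z$ had density $\varphi$ and all answers followed their reference laws. Also abort if $\|Z\|_\infty>d$.
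   - **(A2)** Abort if $\|\Phi\|_\infty>\delta$.
   - **(A3)** Abort if dead classes have mass above $\delta$ under $p(h')$ or under the posterior given the record.
   - **(A4)** Abort if $r$ steps are complete and $h'$ is not final.

**Lemma 5.2.** *There are numbers $u_{i,t},b_{i,t}\ge0$, with $\sum_tu_{i,t}\le u_i$ and $\sum_{i,t}b_{i,t}\le rK$, such that the following hold for every fixed set $B$ of blocked pairs (classifier, step).*

*(i) Algorithm 1 requests $i$ in step $t$ with probability at most $(1+O(\delta))u_{i,t}$.*

*(ii) It outputs any given $h$ with probability at most $(1+O(\delta))P(h)$, and only after requesting every classifier in $h$.*

*(iii) Except with probability $O(\sqrt\delta+\delta^{-2}\sum_Bb_{i,t})$, it outputs some $h$, and the posterior given all labels obtained is within $O(\sqrt\delta)$ of $p(h)$ in $\ell_1$.*

### 5.3. The Scheduler

Let $J=\lceil8r/\epsilon\rceil$. A *frame* has $J+2r$ blocks of $L$ rounds each, so its length is $T=(J+2r)L$. Appendix C specifies $L$ and $\delta$.

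Each frame admits the first $\lfloor(1+\epsilon/4)\lambda T\rfloor$ arrivals of the preceding frame. An admitted sample draws a uniform shift $o\in[J]$ and executes step $t$ of Algorithm 1 in block $o+t$. In each block, a classifier serves at most $L$ requests, giving priority to earlier samples, and blocks the rest.

For Theorem 3.2(a), all arrivals of the preceding frame then leave. For (b), those not yet allowed to leave join a side queue. In each of the last $rL$ rounds of the frame, one sample from that queue is sent to all classifiers.

## 6. Related Work

The model and its Pareto region are due to Basu et al. (2019). Massoulié & Xu (2016) allow simultaneous inspections, but assume resampling and study vanishing error with a fixed set of classes. Shah et al. (2017) prove throughput optimality of backpressure over posteriors. These works do not determine how delay scales with $K$.

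The closest results concern rounds of adaptivity in stochastic covering (Agarwal et al., 2019; Esfandiari et al., 2021; Ghuge et al., 2021). With $s$ scenarios, Ghuge et al. obtain a logarithmic cost factor in $O(\log s)$ rounds. Their $r$-round lower bound, $\Omega(s^{1/r}/(r^2\log s))$, is vacuous beyond logarithmically many rounds. Noise makes $s$ exponential in $M$. Gan et al. (2021) give approximation algorithms for noisy, repeatable tests. Our bounds concern constant and $1+\epsilon$ factors, hold for each classifier's load, and include queueing.

Several ingredients have precedents.

- The random coloring is a tree code in the spirit of Schulman (1996), used as in list decoding (Braverman & Efremenko, 2014).
- Running ahead on invented labels resembles speculative decoding (Leviathan et al., 2023).
- The independent offset is an approximate intertwining (Rogers & Pitman, 1981), built from Wald's identity. It is related to catalysts for experiments (Mu et al., 2021) and Gaussian fixed-point walks (Liu et al., 2022).
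- Krylov (1999) uses smoothing to reduce the frequency of feedback in diffusion control.

## A. Proof of the Lower Bound

### A.1. Proof of Lemma 4.1

A *trial* starts at the root. At node $u$ it queries an unused probe of type $e(u)$ and moves to the child named by the observed sign. At leaf $s$ it queries an unused specialist of type $s$.

Without the perturbation, and given class $k$, the terms of $\langle s,a^k\rangle$ are independent signs with mean $\beta$. By Hoeffding's inequality, the specialist's label is wrong with probability at most
$$e^{-I/8}+2(n+1)K^{-2}\le\alpha^2/64,$$
where the second term covers the perturbation. The Bayes error after $j$ trials is at most the error of plurality voting, which is at most $2^j(\alpha/8)^j$. By Markov's inequality, the accuracy is then below $1-\alpha$ with probability at most $4^{-j}$.

Our plan runs trials until the accuracy reaches $1-\alpha$. If $n$ trials fail, it queries everything. The expected number of trials is at most $4/3$.

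If a type is used $z$ times in expectation during the trials, give it $n+\lceil Nz\rceil$ classifiers and always choose uniformly among the unused ones. Every load is at most $1/N+4^{-n}\le2/N$. The number of probes is at most $(n+1)nW+\frac43nN\le4nN$. The number of specialists is at most $(n+1)2^n+\frac43N\le4N$. ∎

### A.2. Proof of Lemma 4.2

**Choosing the Colors:** A *subtree* is a possibly empty set of internal nodes closed under taking ancestors. A set $Q$ of coordinates is *thin* if it has at most $\sqrt W$ elements at each depth. Let $\mathrm{hit}(T,Q)=|\{u\in T:e(u)\in Q\}|$. We claim that some coloring satisfies
$$\mathrm{hit}(T,Q)\le3|Q|+\tfrac\eta2(|T|+n)\tag{2}$$
for all subtrees $T$ and thin $Q$.

Color uniformly at random. There are at most $8^m$ choices of an $m$-node subtree with a marked subset, and at most $2^{n+q}W^q$ sets $Q$ of size $q$. Given $j$ marked nodes, all have coordinates in $Q$ with probability at most $W^{-j/2}$. So (2) fails with probability at most
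$$\sum_{m,q\ge0}8^m2^{n+q}W^{-q/2-\eta(m+n)/4}\le16^{-n}\sum_{m,q\ge0}4^{-m-q}<1.$$

**An Ideal Game:** Let the address $a$ be uniform on the whole cube. A deterministic strategy observes at most $Gn$ unperturbed probe signs in $r$ rounds, and then names $G$ leaves. It *wins* if $a\in S_s$ for a named leaf $s$. We show that it wins with probability at most $2\alpha'$.

The coordinates of $a$ remain independent under the posterior. Let $m^j$ be their mean vector after round $j$. A sign $y$ changes one entry from $m$ to $(m+\beta y)/(1+\beta ym)$. This is a martingale increment of magnitude at most $2\beta$.

Let $Q_j$ contain, at each depth, the first $\lfloor\sqrt W\rfloor$ distinct coordinates probed in rounds $1,\dots,j$, or all of them if there are fewer. Call a depth *crowded* if more are ever probed. At most $Gn/\sqrt W\le\eta n$ depths are crowded.

Put $T_0=\emptyset$. Let $T_j$ maximize $\mathrm{hit}(T,Q_j)-\eta|T|$ over subtrees $T\supseteq T_{j-1}$. This tree is determined *before* the answers of round $j$. The maxima are nondecreasing in $j$, hence nonnegative. Thus (2) and (1) give
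$$|T_j|+1\le6Gn/\eta+n+1\le K.$$
Let $T_{r+1}$ contain all internal nodes.

Call a node of $T_{j+1}\setminus T_j$ *early* if its coordinate was probed by round $j$. Fix a root-to-leaf path. Adding its nodes in $T_{j+1}\setminus T_j$ to $T_j$ gives a subtree. By the choice of $T_j$, at most an $\eta$ fraction of these nodes have coordinates in $Q_j$. Counting crowded depths too, the path has at most $2\eta n$ early nodes.

For $u\in T_{j+1}\setminus T_j$, write $m^r_{e(u)}$ as $m^j_{e(u)}$ plus the later increments. The first term vanishes unless $u$ is early. By Cauchy-Schwarz,
$$\max_s\langle s,m^r\rangle\le\sqrt{2\eta n\sum_e\max_j(m^j_e)^2}+\sum_{j=1}^r\max_s\sum_{t:\,s_{<t}\in T_j}s_t\,(m^j-m^{j-1})_{e(s_{<t})}.$$

Doob's inequality gives $\mathbb E\sum_e\max_j(m^j_e)^2\le16\beta^2Gn$. Given the past, the $j$th maximum ranges over at most $|T_j|+1\le K$ martingale sums. If round $j$ has $q_j$ probes, the Azuma-Hoeffding bound makes its conditional mean at most $2\beta\sqrt{2q_j\log K}$. Since $\sum_jq_j\le Gn$,
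$$\mathbb E\max_s\langle s,m^r\rangle\le4\beta n\sqrt{2\eta G}+2\beta\sqrt{2rGn\log K}\le\alpha'\beta n/4.$$

The maximum is nonnegative, so it is at most $\beta n/4$ except with probability $\alpha'$. In that case Hoeffding's inequality gives every $S_s$ posterior mass at most $e^{-I/32}=G^{-2}$. The winning probability is at most $\alpha'+1/G\le2\alpha'$.

**Choosing the Addresses:** For a transcript $\tau$ of probe signs, let $P_0(\tau)$ be its probability in the ideal game, and let $L_\tau(a)=P(\tau|a)/P_0(\tau)$. This function depends only on how often each coordinate returned each sign. Hence there are at most $4^{n(W+G)}$ functions of the form
$$a\mapsto L_\tau(a)\,\mathbb 1[L_\tau(a)\le\Lambda]\,\mathbb 1[a\in S_{s^1}\cup\dots\cup S_{s^G}].$$
Draw $K/2$ independent uniform pairs of opposite addresses. For each function, its average over the addresses exceeds its average over the cube by more than $\alpha'$ with probability at most $e^{-K\alpha'^2/\Lambda^2}$. By (1), we can fix addresses for which this happens to none.

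**Returning to the Ensemble:** Given a strategy, consider a *dummy run*. Its probes are unperturbed, and specialist $s$ always reports a uniform class with address outside $S_s$. The real run can be coupled to agree with it unless a perturbation occurs or the dummy run consults a specialist whose set contains the true address. A perturbation occurs with probability at most $2G(n+1)K^{-2}\le\alpha'$.

In the dummy run, fix all auxiliary randomness, which is independent of the class. The signs $\tau$ then determine the specialists consulted and the final guess.

Under $P_0$, each successive factor of $L_\tau(a)$ has conditional second moment
$$1+\frac{\beta^2(a_e-m_e)^2}{1-\beta^2m_e^2}\le1+6\beta^2.$$
So $\mathbb E[L_\tau(a)\mid a]=\mathbb E_0L_\tau(a)^2\le e^{6GI}$ for every $a$. The true address therefore has $L_\tau>\Lambda$ with probability at most $\alpha'$.

The pair $(k,\tau)$ has probability $P_0(\tau)L_\tau(a^k)/K$. Restricted to $L_\tau(a^k)\le\Lambda$, the event that a consulted specialist covers $a^k$ has probability at most $2\alpha'+\alpha'$, by the choice of addresses. Under the same restriction, a correct guess has probability at most $\Lambda/K\le\alpha'$. The total is at most $6\alpha'<\alpha/2$. ∎

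### A.3. Proofs of Theorem 3.1 and Corollary 3.3

Part (ii) follows from Lemma 4.1 and $1-\alpha>1/K$. For (iii), fix a sample and a horizon $T$. The arrivals and all other samples are independent of its class and labels, so the policy acts on it as a randomized strategy.

By Lemma 4.2 and Markov's inequality, the sample departs correctly by round $T$ with probability at most
$$\frac\alpha2+\frac{\mathbb E[\text{probes}]}{Gn}+\frac{\mathbb E[\text{specialists}]}G+\frac{\mathbb E[\text{rounds in memory}]}{r+1},$$
with all counts taken up to $T$. Over all samples, at most $4nNT$ probe labels and $4NT$ specialist labels are issued. Summing over samples and dividing by $\lambda T$ gives
$$\alpha\le\frac\alpha2+\frac{8N}{G\lambda}+\frac{Q_{sum}}{\lambda(r+1)}.$$
Since $\lambda\ge N/(2g)$, the middle term is at most $\alpha/4$. Hence $Q_{sum}/\lambda\ge\alpha\eta n/(4\log K)$, which proves (iii). ∎

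A stable $\theta$-accurate policy in the sense of Basu et al. has average accuracy at least $\theta(1-1/\lambda)$. Indeed, at most $T$ samples are completely labeled by round $T$. In expectation, violations occupy $o(T)$ rounds, which release $o(T)$ samples of age at most any fixed $D$. Only $O(TQ_{sum}/D)$ samples grow older than $D$. Now let $D\to\infty$.

For Corollary 3.3, the upper bound is Theorem 3.2(a) with $f\le1/\lambda$. For the lower bound, take $\alpha=\min(1-\theta,\theta/8)$ and $g=\max(2,1/c)$. Then $\lambda\ge\lambda^*(1-\alpha)/g\ge4$ for large $K$. The required average accuracy is at least $(\theta-\epsilon)(1-\epsilon-1/\lambda)\ge\alpha$. ∎

## B. Analysis of Algorithm 1

Here and in Appendix C, $O(\cdot)$ hides absolute constants.

### B.1. Small Queries

Consider a query of size $s\le\gamma^4$. For $k\in A$, write $s_k=H_i(k,k_i)$, let $X_k$ be the $k$th entry of $X_i(y)$, and put $Y_k=e^{X_k/2}-1$. Then $\mathbb E_\nu Y_k^2=2s_k$ and $|Y_k|\ge\min(|X_k|,1)/4$. Hence $\nu(\text{loud})\le32s/\gamma^2$.

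The triangle inequality in $\ell_2$ gives $|\sqrt{P_k(\text{loud})}-\sqrt{\nu(\text{loud})}|\le\sqrt{2s_k}$. Therefore
$$P_k(\text{loud})=O(s/\gamma^2),\qquad|P_k(\text{loud})-\nu(\text{loud})|=O(\sqrt{s_ks}/\gamma).$$
On quiet labels, $|X_k|\le4|Y_k|$ and $X_k=e^{X_k}-1+O(Y_k^2)$. Moreover,
$$\mathbb E_\nu[e^{X_k}-1;\text{quiet}]=\nu(\text{loud})-P_k(\text{loud}).$$
So under the conditioned law, $\mathbb E|X|^2=O(s)$ and $|\mathbb EX|=O(s/\gamma)$.

Summing along any path of a phase tree gives
$$\sum\mathbb E|X|^2=O(\gamma^4),\qquad\sum|\mathbb EX|=O(\gamma^3),\qquad\mathbb P(\text{some answer is loud})=O(\gamma^2).\tag{3}$$
The last bound holds under the reference laws and under any live class, with or without substitutes.

### B.2. Proof of Lemma 5.1

For a homogeneous polynomial $a_j(\xi)$ of degree $j$, let $\|a_j\|$ be the Euclidean norm of its symmetric coefficient tensor. We use two known facts.

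- The function $a_j(-\nabla)\varphi/\varphi$ lies in the $j$th Wiener chaos and has $L^2(\varphi)$ norm $\sqrt{j!}\,\|a_j\|$. Its $L^d(\varphi)$ norm is at most $(d-1)^{j/2}$ times this (Janson, 1997, Chapters 3 and 5).
- Independent centered vectors $U_j$ in a Hilbert space satisfy $\mathbb E\cosh|\sum U_j|\le\prod\mathbb E(e^{|U_j|}-|U_j|)$ (Pinelis & Sakhanenko, 1986).

Symmetrization contracts the Euclidean norm. Hence power series with norm $\|a\|_*=\sum_jd^j\|a_j\|$ form a Banach algebra. Define
$$F_v(\xi)=\frac1{\mathbb Ee^{\xi\cdot V_v}}=e^{\xi\cdot x(v)}\prod_i\left(\mathbb Ee^{\xi\cdot X_i/\sigma}\right)^{-1},$$
where $i$ runs over the queries on the path to $v$, with their conditioned laws.

Put $U_i=dX_i/\sigma$. Then $|U_i|\le0.01$ and $d|x(v)|\le0.02$. By (3), $\sum|\mathbb EU_i|\le0.01$ and $\sum\mathbb E|U_i|^2\le0.01$. Since $\|\mathbb Ee^{\xi\cdot X_i/\sigma}-1\|_*\le|\mathbb EU_i|+\mathbb E|U_i|^2$, we get
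$$\|F_v-1\|_*\le e^{0.02}/0.98-1\le1/2.$$
The second fact gives $\mathbb Ee^{d|V_v|}\le2e^{0.04}\le3$.

Let $F_{v,j}$ be the degree-$j$ part of $F_v$, and set
$$\psi_v=\sum_{j=0}^dF_{v,j}(-\nabla)\varphi.$$
The average of $F$ over the children of $v$ is $F_v$, which is Wald's identity. This proves (a).

As $F_{v,0}=1$, we have $\int\psi_v=1$. The first fact gives $\|\psi_v/\varphi-1\|_{L^d(\varphi)}\le\|F_v-1\|_*\le1/2$. Now $z^-\le|z-1|^d$ proves (b).

For (c), expand the $j$th term of $\psi_v(z-V_v)$ by Taylor's formula to order $d-j$. Since $F_v\cdot\mathbb Ee^{\xi\cdot V_v}=1$, the expected Taylor polynomials add up to $\varphi$. By the first fact in degree $d+1$, the remainders have total $L^1$ norm at most
$$\sqrt{(d+1)!}\sum_{j\le d}\|F_{v,j}\|\frac{\mathbb E|V_v|^{d+1-j}}{(d+1-j)!}\le\frac{\sqrt{(d+1)!}}{d^{d+1}}\|F_v\|_*\,\mathbb Ee^{d|V_v|}\le5\cdot2^{-d}.\qquad∎$$

### B.3. Counting Phases

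This subsection concerns $\pi$ itself. A class has posterior below $\delta^2/K$ when it dies. So the true class $k^*$ dies with probability at most $\delta^2$. It follows that dead classes ever have posterior mass above $\delta$ with probability at most $\delta$.

Let $D_{kk'}$ be the sum of $H_i(k,k')$ over the queries in phases that begin with both classes alive. Since $H_i(k,k')\le2s(i)$, a batched phase contributes at most $4\gamma^4$. Any phase contributes at most 1.

Under $P_k$, the process
$$\sqrt{P_{k'}(h)/P_k(h)}\prod_{i\in h}(1-H_i(k,k'))^{-1}$$
is a nonnegative martingale of mean one. The square root is at least $\delta^2/K$ at boundaries where both classes are alive. Ville's inequality gives $P_k(D_{kk'}>x+1)\le K\delta^{-2}e^{-x}$. Therefore
$$\mathbb E_kD_{kk'}=O(d),\qquad P\left(\max_{k'}D_{k^*k'}>d\right)\le\delta.\tag{4}$$

Count only phases that begin with $k^*$ alive. By the choice of $k_i$, their total size is at most $\sum_{k'}D_{k^*k'}$, which has mean $O(Kd)$. So the expected number that are direct or end by rule 3 is $O(Kd/\gamma^4)$. A phase ending by rule 4 is followed by a direct phase or a death, and rule 5 applies once. Thus the expected number of phases triggering neither rule 1 nor rule 2 is $O(Kd/\gamma^4)$.

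By (3) and Chebyshev's inequality, a batched phase triggers neither rule with reference probability $1-O(\gamma^2)$. On that event, a live class has likelihood ratio at least $e^{-\gamma}$. The event therefore has conditional probability at least $1/2$ under $k^*$.

Hence the expected number of counted phases is $O(Kd/\gamma^4)$. Phase $r+1$ begins with $k^*$ alive with probability $O(\delta)$.

### B.4. Proof of Lemma 5.2

**The Reference Experiment:** First let every answer follow its reference law. Consider a batched step that starts with $Z\sim\varphi$. Let $j_v(z)$ be the joint density of $Z=z$ and a chosen leaf below $v$. Since $\sum_w\mu(w)\psi_w^+\ge\varphi$, Lemma 5.1(a) gives
$$j_v\le\sum_{w\text{ below }v}\mu(w)\psi_w^+=\mu(v)\psi_v+\sum_{w\text{ below }v}\mu(w)\psi_w^-.\tag{5}$$
If $h'$ corresponds to node $v$, then
$$q(h',\cdot)=\frac{\nu(h'|h)}{\mu(v)}\,\mathbb E\,j_v(\cdot-V_v).$$
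By Lemma 5.1, for every $h'$,
$$\int q(h',\cdot)\le2\nu(h'|h),\qquad\int\big(q(h',\cdot)-\nu(h'|h)\varphi\big)^+\le6\cdot2^{-d}\nu(h'|h).\tag{6}$$

Rule (A1) leaves density at most $\nu(h'|h)\varphi$. A direct step gives exactly this density, and the other rules only remove mass. By induction, the algorithm reaches $(h,z)$ and passes (A1) with density at most $\nu(h)\varphi(z)$.

**Change of Measure:** Each classifier's answer is read at most once, when that classifier enters $h$. So under class $k$, the record has density
$$R_k=\prod C_i(k,y)/\nu_i(y)$$
relative to the reference experiment, where the product runs over the genuine answers read. If $k$ was alive during the last phase, the updates telescope to
$$\log R_k-\log\frac{P_k(h)}{\nu(h)}=\sigma(Z_k-Z^0_k)-\Phi_k.\tag{7}$$

Say that the algorithm *arrives* at $(h,z)$ if it reaches this state and passes (A1) and (A2). Then (7) has magnitude at most $3\delta$. For such $k$,
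$$\text{the density of arriving at }(h,z)\text{ under class }k\text{ is at most }e^{3\delta}P_k(h)\varphi(z).\tag{8}$$
If (A3) is also passed, live classes carry at least $1-\delta$ of $\sum_kp_kR_k$. Hence
$$\text{the overall density of surviving at }(h,z)\text{ is at most }(1+O(\delta))P(h)\varphi(z).\tag{9}$$
This proves (ii). By (7) and (A3), the posterior $\hat p$ given a surviving record satisfies $\|\hat p-p(h)\|_1=O(\delta)$.

**Loads:** By (5) and (9), the algorithm survives at $h$ and chooses leaf $w$ with probability at most $(1+O(\delta))P(h)\mu(w)$. For live $k$, (3) gives
$$P_k(hw|h)\ge e^{-2\gamma}(1-O(\gamma^2))\mu(w).$$
Live classes have mass at least $1-\delta$ under $p(h)$. So the probability above is at most $(1+O(\delta))P(hw)$. For direct steps, (9) applies as it stands.

Let $u_{i,t}$ be the probability that $\pi$ queries $i$ in phase $t\le r$. Summing the preceding bounds proves (i). Let $b_{i,t}$ be the expectation of $s(i)$ restricted to that event. Every phase has size at most $K$, so $\sum b_{i,t}\le rK$. The same bounds show that blocked requests have expected total size at most $2\sum_Bb_{i,t}$.

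**Rule (A2):** As substitutes are read, $e^{\Phi_k}$ is a martingale. While $k$ is alive, each substitute multiplies the conditional mean of $e^{\Phi_k/2}$ by $1-H_i(k,k_i)$. Stopping when $|\Phi_k|$ first exceeds $\delta$ gives
$$\mathbb E(1-e^{\Phi_k/2})^2\le2e^{\delta/2}\,\mathbb E\sum H_i(k,k_i),$$
where the sum runs over these substitutes. Apply Markov's inequality and sum over $k$. The bound in (A2) is ever violated with probability $O(\delta^{-2}\sum_Bb_{i,t})$.

**Rules (A3) and (A4):** By (8) and B.3, the algorithm arrives at a state where $k^*$ is dead with probability at most $2\delta^2$. So the record's posterior triggers (A3) with probability at most $2\delta$. Again by (8) and B.3, the other part of (A3), and (A4), have probability $O(\delta)$.

**Rule (A1):** We have $\varphi(\|z\|_\infty>d)\le2^{-d}$, which covers the initial abort. Consider a batched step from $Z\sim\varphi$. By (6), the event "transcript $h'$, then abort by (A1)" has reference probability at most $7\cdot2^{-d}\nu(h'|h)$.

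Suppose $k$ is alive and the bound in (A2) holds. By (7), the likelihood ratio of this step is at most
$$\frac{P_k(h'|h)}{\nu(h'|h)}\,e^{\sigma|V_v|+2\delta}.$$
Given $h'$, the reference mean of $e^{2\sigma|V_v|}$ is at most 3. By Cauchy-Schwarz and (6), the event has probability $O(2^{-d/2})P_k(h'|h)$ under class $k$. Sum over $h'$ and integrate against (8). Over all steps, the total is $O(r2^{-d/2})=O(\delta)$.

**Unread Labels:** It remains to show that the labels set aside barely change the posterior. Fix the true class $k$ and another class $k'$. For a batched step $j$ with both alive, let $c_j\le4\gamma^4$ be the sum of $H_i(k,k')$ over its requests. Let $I_j$ indicate a loud answer. By (3), its conditional probability is at most some $\rho=O(\gamma^2)$, with $\rho\le1/8$.

For $t\in[0,1]$ we have $\rho e^t+(1-\rho)e^{-4\rho t}\le1$. Hence
$$\exp\left(\frac1{4\gamma^4}\sum_jc_j\big(I_j-4\rho(1-I_j)\big)\right)$$
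is a supermartingale. Except with probability $Ke^{-d}\le\delta$, all $k'$ therefore satisfy
$$\sum_jc_jI_j\le4\rho D_{kk'}(h)+4\gamma^4d.$$

Unread labels come only from steps with $I_j=1$. By (4) and (8), outside an event of probability $O(\delta)$, an output has $k^*$ alive and
$$\sum_{i\text{ unread}}H_i(k^*,k')=O(\gamma^2d)=O(\delta^2)\quad\text{for every live }k'.$$
Let $\mathrm{TV}(k,k')$ be the total variation distance between the laws of the unread labels under the two classes. These labels are independent given the class and the record. So $\mathrm{TV}(k^*,k')\le\sqrt{2\sum H_i(k^*,k')}=O(\delta)$ for every live $k'$.

Let $\bar p$ be the posterior given all labels obtained. Bayes' rule and convexity give
$$\mathbb E\big[\|\bar p-\hat p\|_1\,\big|\,\text{record}\big]\le2\sum_{k,k'}\hat p_k\hat p_{k'}\mathrm{TV}(k,k').$$
Given the record, $k^*$ has law $\hat p$, and dead classes have mass at most $\delta$. Thus $\mathbb E[\|\bar p-\hat p\|_1;\text{output}]=O(\delta)$. Markov's inequality completes (iii). ∎

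## C. Proof of Theorem 3.2

Let $c$ be a small absolute constant. Take $\delta=c\epsilon^2$ for (a), and $\delta=c(\epsilon/\lambda)^2$ for (b). Write $\zeta=e^{-\epsilon^2L/32}$. Choose the least $L$ such that $T\ge\lambda_{\max}/(\lambda\delta)$ and
$$\zeta\le\frac{\delta^3}{rK}\ \text{ for (a)},\qquad\zeta\le\frac{\delta^3}{rKM}\ \text{ for (b)}.$$

**Blocking:** A sample does not affect the runs of earlier samples. Given those runs and its own shift, it therefore faces a fixed blocked set, and Lemma 5.2 applies. Averaging over its shift, it requests classifier $i$ in a given block with conditional probability at most $(1+\epsilon/4)u_i/J$.

Since $T\le(1+\epsilon/4)JL$, these bounds sum over the admitted samples to at most
$$(1+\epsilon/4)^3(1-\epsilon)L\le(1-\epsilon/4)L.$$
By the Chernoff bound for conditional probabilities, any pair $(i,t)$ lies in a sample's blocked set with probability at most $\zeta$. The exceptional probability in Lemma 5.2(iii) thus averages to $O(\sqrt\delta)$.

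**Admission:** The number of arrivals in a frame has variance at most $\lambda_{\max}\lambda T$. The admission limit exceeds its mean by at least $a=\epsilon\lambda T/8$. Since $(x-a)^+\le x^2/(4a)$, the expected number not admitted is at most $2\lambda_{\max}/\epsilon=O(\sqrt\delta)\lambda T$.

**Part (a):** By Lemma 5.2(ii) and (iii), the expected fraction leaving below $\theta-\epsilon$ is at most $f+O(\sqrt\delta)\le f+\epsilon$. Every sample leaves within $2T$ rounds. As $r=O(Kd^9/\delta^5)$, this is the stated bound.

**Part (b):** A sample's blocked set is now empty except with probability $Mr\zeta\le\delta$. When it is empty, a complete output transcript means a completely labeled sample. Every other final transcript has accuracy at least $\theta$.

Let $E$ be the number of samples joining the side queue in a frame. After the first frame these numbers are i.i.d., with
$$E\le\lambda_{\max}T,\qquad\mathbb EE=O(\sqrt\delta)\lambda T\le\epsilon T/22\le rL/2.$$
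The side queue evolves as $Y'=(Y+E-rL)^+$. Squaring and averaging bounds its time-average mean by
$$\frac{\mathbb E(E-rL)^2}{2(rL-\mathbb EE)}\le\frac{\lambda_{\max}T}2+rL.$$
At most $2\lambda_{\max}T$ other samples are in memory. Hence $Q_{sum}=O(\lambda_{\max}T)$, which gives the stated bound. ∎
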